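# Gaussian Approximation with Exact Covariance for Empirical Processes of Locally Dependent Arrays and Fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that observations in $\mathbb R^r$ can be split into $N$ groups of size at most $m$, and that the groups have a dependency graph with degrees less than $D$. We couple their unnormalized empirical process with a Gaussian process having exactly the same covariance, with uniform error of order $D^3m(\log eN)^{r+2}$. No ordering of the observations, stationarity, continuity or lower bound on variances is needed. For $m$-dependent rows and finitely dependent random fields the bound is optimal up to the logarithmic factor. For general graphs the exponent of $D$ cannot be reduced below $5/4$. The main tools are a cumulant inequality in terms of the exact variance and a dimension-free coupling for graph-dependent vectors. We deduce a two-sided fluctuation inequality and results for geometrically approximable random fields.

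*Key words:* local dependence, dependency graph, random field, empirical process, strong approximation, cumulants, fluctuation inequality.

*AMS Subject Classification:* Primary 60F17, secondary 62G30, 60G60.

## 1. Introduction and Motivation

Einmahl and Ruymgaart [11] studied arrays whose $n$-th row is $(m-1)$-dependent, with $m/n\to0$. They proved a fluctuation inequality for the empirical process

$$S_n(x)=\sum_{i=1}^n\big(\mathbf 1\{X_{n,i}\le x\}-\mathbf P\{X_{n,i}\le x\}\big), \tag{1.1}$$

and used it to obtain weak convergence of $S_n/\sqrt{nm}$. The factor $m$ corresponds to the strongest possible local dependence. At the end of their paper they point out that this worst case analysis costs the optimal rates, and that accounting for the actual dependence is hard.

We show that the actual dependence matters only through the covariance function, down to a scale that exceeds $m$ by a logarithmic factor. For every real $(m-1)$-dependent row there is a Gaussian process $Z_n$ with the covariance of $S_n$ such that

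$$\sup_x|S_n(x)-Z_n(x)|=O_p\big(m\{\log (en/m)\}^3\big). \tag{1.2}$$

An error of order $m$ is unavoidable in general. The proof does not use the order of the observations. Theorem 5.1 therefore applies to multivariate observations on an arbitrary dependency graph, and in particular to the sequential empirical process of any finitely dependent random field. The field need not be a function of independent variables.

For real i.i.d. observations the error $\log n$ is due to Komlós, Major and Tusnády [18]. Approximations for dependent sequences go back to Berkes and Philipp [4]; see also Dedecker, Merlevède and Rio [9]. The best published bound known to us that covers all stationary 1-dependent sequences is $n^{1/3}$ times a power of $\log n$ [10]. Partial sums of dependent fields are treated by Berkes and Morrow [3] and, recently, by Bonnerjee and Karmakar [6]. Unlike the almost sure results in [3, 4, 9, 10], our couplings are constructed row by row, and they match the covariance of the row rather than a limiting covariance.

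The main obstacle is cancellation. Normal approximation under local dependence is usually expressed through sums of individual moments, as in Cai, Shao and Zhang [8]. Such bounds lose their force when the variance of the sum is much smaller than the sum of the variances. For empirical processes this happens in some directions even in very simple models (Example 2.2). Janson [17] overcame the difficulty for real $m$-dependent sums by a martingale argument. Michelen and Sahasrabudhe [21] obtained bounds in terms of the exact variance from zero-free generating functions.

In Section 3 we use the positivity of a variance under a change of measure to bound cumulant tensors by the exact covariance in two of their arguments. Section 4 turns this into a coupling whose error is small in every direction. Section 5 treats the empirical process, and Section 6 gives applications.

Several ingredients are borrowed. The use of connected sets to bound cumulants is due to Janson [15]. Expansions like Lemma 4.1 appear in Barbour [2], Rinott and Rotar [23], and Liu and Austern [19]. Transport along a Gaussian interpolation comes from Otto and Villani [22], and was combined with Hermite expansions by Bonis [5] and Fang and Koike [13]. For independent vectors, related couplings are given by Eldan, Mikulincer and Zhai [12] and by Ruan [24], who controls all eigencoordinate projections with one coupling. The dyadic factorization in Section 5 is standard in discrepancy theory; see [20].

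## 2. Locally Dependent Arrays

A graph on $V=\{1,\dots,N\}$ is a *dependency graph* for random elements $Y_1,\dots,Y_N$ if $(Y_\alpha)_{\alpha\in A}$ and $(Y_\alpha)_{\alpha\in B}$ are independent whenever $A$ and $B$ are at graph distance at least 2. Any number of sets at mutual distance at least 2 then carry mutually independent families.

We drop the row index. The row $X_1,\dots,X_n$ is called *locally dependent of order $m$ and degree $D$* if it can be partitioned into groups $Y_1,\dots,Y_N$, each of at most $m$ observations, that have a dependency graph in which every vertex has at most $D-1$ neighbours. Throughout,

$$\ell=\log(eN).$$

A ball of radius 3 contains at most $D^3$ vertices. We will also use the elementary bound

$$\mathbf{Var}\sum_\alpha f_\alpha(Y_\alpha)\le D\sum_\alpha\mathbf{Var}f_\alpha(Y_\alpha). \tag{2.1}$$

The letter $C$ denotes generic constants, which are absolute in Sections 3 and 4. Couplings are defined on an enlarged probability space.

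**Example 2.1.** An $(m-1)$-dependent row has order $m$ and degree 3, with $N=\lceil n/m\rceil$: take consecutive blocks. A field on a box in $\mathbb Z^\nu$ has *range $w$* if subfamilies at sup-distance greater than $w$ are independent. Cubes of side $w$ show that it has order $w^\nu$ and degree $3^\nu$. An arbitrary dependency graph corresponds to $m=1$.

**Example 2.2.** Let $X_i=\varepsilon_i-\varepsilon_{i+1}$, with independent random signs $\varepsilon_i$. The numbers of observations equal to $2$ and to $-2$ both have variance of order $n$, but they differ by at most one. Thus (2.1) cannot be reversed for linear combinations of values of $S_n$.

## 3. A Cumulant Inequality in Terms of the Exact Variance

Call $U=\sum_\alpha f_\alpha$ *additive* if each $f_\alpha$ is a bounded, centered, real function of $Y_\alpha$. The first result bounds the total effect of many distant local observations on the second moment of such a variable.

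**Lemma 3.1.** *Let $A_1,\dots,A_J\subset V$ be at mutual distance at least 4, and let $\mathcal F_j=\sigma(Y_\alpha:\alpha\in A_j)$. For additive $U$ and $U'$ we have*

$$\sum_j\mathbf E\big|\mathbf E(UU'\mid\mathcal F_j)-\mathbf EUU'\big|\le2\|U\|_2\|U'\|_2, \tag{3.1}$$

$$\sum_j\|\mathbf E(U\mid\mathcal F_j)\|_2\,\|\mathbf E(U'\mid\mathcal F_j)\|_2\le\|U\|_2\|U'\|_2. \tag{3.2}$$

*Proof.* The $\mathcal F_j$ are independent, so (3.2) follows from the inequalities of Bessel and Cauchy–Schwarz.

Let $q_j$ be centered and $\mathcal F_j$-measurable, with $|q_j|\le1$. The Riesz product $Q=\prod_j(1+q_j)$ is a probability density. We claim that the covariances under this density satisfy

$$\mathbf{Cov}_Q(f_\alpha,f_\beta)=\mathbf Ef_\alpha f_\beta+\sum_j\big\{\mathbf Ef_\alpha f_\beta q_j-(\mathbf Ef_\alpha q_j)(\mathbf Ef_\beta q_j)\big\}. \tag{3.3}$$

Say that a vertex *touches* $A_j$ if it is within distance 1 of $A_j$. Each vertex touches at most one of the sets.

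Suppose first that $\alpha$ and $\beta$ touch no set other than $A_j$. Then $Q$ may be replaced by $1+q_j$ on the left in (3.3), and only the $j$-th term of the sum can be nonzero. Hence (3.3) holds.

Otherwise $\alpha$ touches $A_j$ and $\beta$ touches $A_l$, with $l\ne j$. Then $\{\alpha\}\cup A_j$, $\{\beta\}\cup A_l$ and the remaining sets are at mutual distance at least 2. So $f_\alpha$ and $f_\beta$ are independent under $Q$, and every term on the right vanishes as well. This proves (3.3).

Summing over $\alpha$ and $\beta$ gives

$$0\le\mathbf{Var}_QU=\mathbf EU^2+\sum_j\mathbf EU^2q_j-\sum_j(\mathbf EUq_j)^2. \tag{3.4}$$

Put $c_j=\mathbf E(U^2\mid\mathcal F_j)-\mathbf EU^2$ and choose $q_j=-\frac12(\operatorname{sgn}c_j-\mathbf E\operatorname{sgn}c_j)$. Then $\mathbf EU^2q_j=-\frac12\mathbf E|c_j|$, and (3.4) yields $\sum_j\mathbf E|c_j|\le2\mathbf EU^2$.

By polarization the left side of (3.1) is at most $\mathbf EU^2+\mathbf EU'^2$. Replace $(U,U')$ by $(tU,U'/t)$ and minimize over $t>0$. □

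**Assumption 3.1.** The $Y_\alpha$ have a dependency graph with degrees at most $D-1$. Each $\xi_\alpha\in\mathbb R^d$ is a centered function of $Y_\alpha$, with Euclidean norm $|\xi_\alpha|\le1$.

Write $S=\sum_\alpha\xi_\alpha$ and $\Sigma=\mathbf ESS^\top$. Let $\kappa_j$ be the $j$-th cumulant of $S$, regarded as a symmetric $j$-linear form. We write $\|\cdot\|$ for the operator norm of a matrix and $\|\cdot\|_{HS}$ for the Euclidean norm of the coefficients of a tensor.

**Theorem 3.1.** *Let Assumption 3.1 be satisfied. For $k\ge1$, $a\in\mathbb R^d$ and any real $d\times d$ matrix $B$,*

$$\big\|\kappa_{k+2}(a,B\,\cdot\,,\,\cdot\,,\dots,\,\cdot\,)\big\|_{HS}\le k!\,(CkD^3)^k\,|\Sigma^{1/2}a|\;\|\Sigma^{1/2}B\|. \tag{3.5}$$

*Proof.* Let $U=a\cdot S$ and $U'=b\cdot S$. As an element of $H=(\mathbb R^d)^{\otimes k}$,

$$\kappa_{k+2}(a,b,\cdot,\dots,\cdot)=\sum_{\boldsymbol\alpha\in V^k}\operatorname{cum}(U,U',\xi_{\alpha_1},\dots,\xi_{\alpha_k}). \tag{3.6}$$

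Call $\boldsymbol\alpha$ *linked* if joining the positions $i,j$ with $\operatorname{dist}(\alpha_i,\alpha_j)\le3$ gives a connected graph on $\{1,\dots,k\}$. Only linked tuples contribute to (3.6). Indeed, expand $U$ and $U'$ into their summands. A joint cumulant vanishes unless its $k+2$ vertices form a connected set, and a simple path in that set passes through at most two vertices outside $\boldsymbol\alpha$.

Fix a linked tuple and put $\mathcal F_{\boldsymbol\alpha}=\sigma(Y_{\alpha_1},\dots,Y_{\alpha_k})$. Express its cumulant as a sum over partitions $\pi$ of the $k+2$ arguments, with coefficients $\pm(|\pi|-1)!$. The absolute values of these coefficients add up to at most $2^{k+1}(k+2)!$.

The partitions that keep $U$ and $U'$ together add up to $\operatorname{cum}(UU',\xi_{\alpha_1},\dots,\xi_{\alpha_k})$. In this cumulant we may replace $UU'$ by $\mathbf E(UU'\mid\mathcal F_{\boldsymbol\alpha})-\mathbf EUU'$. In the other partitions we may replace $U$ and $U'$ by their conditional expectations given $\mathcal F_{\boldsymbol\alpha}$.

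Now use an independent copy of $(Y_\alpha)$ for each block of $\pi$. Each partition then contributes

$$(|\pi|-1)!\;\mathbf E[(a^\top Ab)\eta],$$

where the random matrix $A$ and the random tensor $\eta\in H$ do not depend on $a,b$. They satisfy $\|\eta\|_{HS}\le1$ and

$$\mathbf E|a^\top Ab|\le e_{\boldsymbol\alpha}:=\mathbf E\big|\mathbf E(UU'\mid\mathcal F_{\boldsymbol\alpha})-\mathbf EUU'\big|+\|\mathbf E(U\mid\mathcal F_{\boldsymbol\alpha})\|_2\|\mathbf E(U'\mid\mathcal F_{\boldsymbol\alpha})\|_2 .$$

By Cayley's formula, at most $k^{k-2}D^{3(k-1)}$ linked tuples have a prescribed vertex in a prescribed position. Hence a linked tuple is within distance 3 of at most $(kD^3)^k$ linked tuples, itself included. Greedy colouring splits the linked tuples into at most $(kD^3)^k$ classes, each consisting of tuples at mutual distance at least 4. Lemma 3.1, applied to each class, gives

$$\sum_{\boldsymbol\alpha\text{ linked}}e_{\boldsymbol\alpha}\le3(kD^3)^k\,|\Sigma^{1/2}a|\,|\Sigma^{1/2}b|.$$

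We have thus found a finite measure $\mu$ on pairs $(A,\eta)$ with $\|\eta\|_{HS}\le1$ such that, for all $a$ and $b$,

$$\kappa_{k+2}(a,b,\cdot,\dots,\cdot)=\int(a^\top Ab)\,\eta\,d\mu,\qquad\int|a^\top Ab|\,d\mu\le k!(CkD^3)^k|\Sigma^{1/2}a|\,|\Sigma^{1/2}b|. \tag{3.7}$$

A unit tensor of order $k+1$ has the form $\sum_jb_j\otimes h_j$, where $(h_j)$ is an orthonormal basis of $H$ and $\sum_j|b_j|^2=1$. By (3.7), its inner product with the tensor in (3.5) is at most

$$\int\Big\{\sum_j(a^\top ABb_j)^2\Big\}^{1/2}d\mu=\sqrt{\pi/2}\;\mathbf E\int\Big|a^\top AB\sum_jg_jb_j\Big|\,d\mu,$$

where the $g_j$ are independent standard normal variables. Apply the inequality in (3.7) and use $\mathbf E|\sum_jg_jb_j|\le1$. □

## 4. A Gaussian Coupling for Row Sums

**Theorem 4.1.** *Let Assumption 3.1 be satisfied and let $L\ge\ell$. There is a coupling of $S$ with $Z\sim N(0,\Sigma)$ such that*

$$\mathbf P\big\{|u\cdot(S-Z)|>CD^3L^2|u|\big\}\le e^{-L}\qquad\text{for every }u\in\mathbb R^d. \tag{4.1}$$

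*The coupling does not depend on $u$, and $C$ is an absolute constant.*

We first need an expansion with an explicit remainder.

**Lemma 4.1.** *Under Assumption 3.1, for each integer $K\ge2$ there is a compactly supported measure $\mu_K$ of mass at most $N(4DK)^K$ such that, for all smooth $f$,*

$$\mathbf ESf(S)=\sum_{j=1}^{K-1}\frac1{j!}\mathbf E\big[\kappa_{j+1}(\cdot,\nabla,\dots,\nabla)f(S)\big]+\int a_0\,\partial_{a_1}\!\cdots\partial_{a_K}f(y)\,d\mu_K(a,y). \tag{4.2}$$

*On the support of $\mu_K$ all the vectors $a_i$ have length at most one.*

*Proof.* By a *term of order $j$ and weight $c$* we mean an expression $\mathbf E\langle W,\nabla^jf(S)\rangle$ of the following kind. The random tensor $W$ has order $j+1$, with its first index left free. It is a function of at most $j+1$ of the $Y_\alpha$, and it equals $c$ times a mixture of tensor products of vectors of length at most one. The left side of (4.2) is a sum of $N$ terms of order 0 and weight 1.

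Consider a term of order $j<K$. Let $S'$ be the sum of the at most $DK$ vectors $\xi_\beta$ for which $\beta$ is within distance 1 of the vertices on which $W$ depends. By independence,

$$\mathbf E\langle W-\mathbf EW,\nabla^jf(S-S')\rangle=0.$$

Expand $\nabla^jf(S-S')$ about $S$ by Taylor's formula, with an integral remainder involving $\nabla^Kf$, and multiply out the powers of $S'$. This writes our term as $\langle\mathbf EW,\mathbf E\nabla^jf(S)\rangle$ plus, for each $1\le l\le K-j$, terms of order $j+l$ and total weight at most $2c(DK)^l$. In the terms of order $K$ the derivative is evaluated at an intermediate point. We keep those and repeat the procedure on the others.

There are $2^{K-1}$ compositions of $K$, so the terms of order $K$ have total weight at most $N(4DK)^K$. They form the integral in (4.2). What remains is $\mathbf E[P(\nabla)f(S)]$, for a vector polynomial $P$ of degree less than $K$ that does not depend on $f$.

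Taking $f(x)=e^{z\cdot x}$ gives $\nabla\log\mathbf Ee^{z\cdot S}=P(z)+O(|z|^K)$ as $z\to0$. This identifies $P$ and proves (4.2). □

We will use two standard facts.

**(H)** Let $\gamma$ be the standard normal density on $\mathbb R^d$ and $T$ a real tensor of order $j$. Then $T(-\nabla,\dots,-\nabla)\gamma/\gamma$ belongs to the $j$-th Wiener chaos. For $q\ge2$ its $L^q(\gamma)$-norm is at most $(q-1)^{j/2}\sqrt{j!}\,\|T\|_{HS}$. See [16], Theorem 5.10.

**(F)** Let $p_\rho$, $0\le\rho\le1$, be weakly continuous probability densities that solve $\partial_\rho p_\rho+\operatorname{div}(p_\rho v_\rho)=0$. Suppose that $v$ is smooth and $\int_0^1\!\int|v_\rho|p_\rho\,dy\,d\rho<\infty$. If $W_0$ has density $p_0$, then $dW_\rho/d\rho=v_\rho(W_\rho)$ almost surely has a solution on $[0,1]$, and $W_\rho$ has density $p_\rho$. See [1], Proposition 8.1.8.

*Proof of Theorem 4.1.* Projecting the $\xi_\alpha$ on the range of $\Sigma$ does not change $S$, so we may assume that $\Sigma$ is invertible. Put

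$$K=\lceil L\rceil+2,\qquad s=C_0D^6L^3,\qquad\Gamma_\rho=(1-\rho^2)\Sigma+sI,$$

where $C_0$ is a sufficiently large absolute constant. Let $\gamma_\rho$ be the $N(0,\Gamma_\rho)$ density, and let

$$p_\rho(y)=\mathbf E\gamma_\rho(y-\rho S).$$

This is the density of $\rho S+\Gamma_\rho^{1/2}g$, with $g$ standard normal and independent of $S$. We will transport $p_0$ to $p_1$.

*Step 1: the evolution of $p_\rho$.* Differentiation gives

$$\partial_\rho p_\rho=-\operatorname{div}\mathbf E[S\gamma_\rho(\cdot-\rho S)]-\rho\operatorname{tr}(\Sigma\nabla^2p_\rho).$$

Apply Lemma 4.1 to $f(x)=\gamma_\rho(y-\rho x)$. The term $j=1$ cancels the trace. With $P_k(z)=\kappa_{k+2}(z,\dots,z)$ we obtain

$$\partial_\rho p_\rho=\sum_{k=1}^{K-2}\frac{\rho^{k+1}}{(k+1)!}P_k(-\nabla)p_\rho-\operatorname{div}R_\rho, \tag{4.3}$$

where $R_\rho(y)$ is smooth in $(\rho,y)$. Since $\Gamma_\rho\ge sI$, fact (H) bounds the $L^1$-norm of $\partial_{a_1}\cdots\partial_{a_K}\gamma_\rho$ by $(K/s)^{K/2}$. For large $C_0$, therefore,

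$$\int|R_\rho|\,dy\le N\big(4DK^{3/2}s^{-1/2}\big)^K\le e^{-3L}. \tag{4.4}$$

*Step 2: choice of a velocity.* There are many ways to write (4.3) as a continuity equation. We choose one that mainly moves the directions of smaller variance. Let $(e_a)$ be an orthonormal eigenbasis of $\Sigma$, with eigenvalues $\lambda_a$, and define

$$V_k(z)=\sum_{a,b}\frac{2\lambda_b}{\lambda_a+\lambda_b}\,\kappa_{k+2}(e_a,e_b,z,\dots,z)\,z_b\,e_a .$$

By symmetry in $a$ and $b$ we have $z\cdot V_k(z)=P_k(z)$. Thus (4.3) is a continuity equation with smooth velocity

$$v_\rho=\sum_{k=1}^{K-2}v_{k,\rho}+\frac{R_\rho}{p_\rho},\qquad v_{k,\rho}=\frac{\rho^{k+1}}{(k+1)!}\,\frac{V_k(-\nabla)p_\rho}{p_\rho}. \tag{4.5}$$

The Fourier transform of $1/\cosh(\pi\theta)$ is $1/\cosh(x/2)$, so that

$$\frac{2\lambda_b}{\lambda_a+\lambda_b}=\int_{\mathbb R}\Big(\frac{\lambda_b}{\lambda_a}\Big)^{1/2+i\theta}\frac{d\theta}{\cosh\pi\theta}.$$

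Extend $\kappa_{k+2}$ multilinearly to complex vectors. Using its symmetry, we find

$$u\cdot V_k(z)=\int_{\mathbb R}\kappa_{k+2}\big(\Sigma^{-1/2-i\theta}u,\;z,\;\Sigma^{1/2+i\theta}z,\;z,\dots,z\big)\frac{d\theta}{\cosh\pi\theta}. \tag{4.6}$$

*Step 3: the size of the velocity.* Let $|u|=1$ and $\beta_\rho=\|\Sigma^{1/2}\Gamma_\rho^{-1/2}\|$. Substitute $z=\Gamma_\rho^{-1/2}\zeta$ in (4.6), and write the result as $T_k(\zeta,\dots,\zeta)$ for a real tensor $T_k$ of order $k+1$.

Apply Theorem 3.1 with $B=\Gamma_\rho^{-1/2}$, taking for $a$ the real and the imaginary part of $\Sigma^{-1/2-i\theta}u$. Both satisfy $|\Sigma^{1/2}a|\le1$. The third argument in (4.6) contributes a further factor $\beta_\rho$, and each of the last $k-1$ arguments contributes at most $s^{-1/2}$. Hence

$$\|T_k\|_{HS}\le k!\,(CkD^3)^k\beta_\rho^2\,s^{-(k-1)/2}. \tag{4.7}$$

The function $u\cdot V_k(-\nabla)p_\rho/p_\rho$ is the conditional expectation, given $\rho S+\Gamma_\rho^{1/2}g$, of $\{T_k(-\nabla,\dots,-\nabla)\gamma/\gamma\}(g)$. Put $q_k=1+3L/(k+1)$, which is at least 2. Jensen's inequality, (H) and (4.7) give

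$$\|u\cdot v_{k,\rho}\|_{L^{q_k}(p_\rho)}\le(CkD^3)^k(3L)^{(k+1)/2}s^{-(k-1)/2}\beta_\rho^2\le CD^3L\,k8^{-k}\beta_\rho^2, \tag{4.8}$$

where the last step uses $k\le2L$ and the choice of $C_0$.

By (2.1) we have $\|\Sigma\|\le DN\le sN$. Therefore

$$\int_0^1\beta_\rho^2\,d\rho\le\int_0^1\frac{d\rho}{1-\rho+1/N}\le\ell. \tag{4.9}$$

*Step 4: the coupling.* By (4.4) and (4.8), fact (F) applies to the velocity (4.5). It gives a process $(W_\rho)$ that does not depend on $u$. Put

$$\delta_k=\int_0^1u\cdot v_{k,\rho}(W_\rho)\,d\rho.$$

Minkowski's inequality, (4.8) and (4.9) yield $\|\delta_k\|_{q_k}\le CD^3L\ell\,k8^{-k}$. By Markov's inequality, $|\delta_k|$ exceeds $e^{k+1}$ times this bound with probability at most

$$e^{-(k+1)q_k}=e^{-k-1-3L}.$$

Both the thresholds and the probabilities are summable in $k$. By (4.4), $\int_0^1|R_\rho/p_\rho|(W_\rho)\,d\rho$ exceeds 1 with probability at most $e^{-3L}$. It follows that

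$$\mathbf P\{|u\cdot(W_1-W_0)|>CD^3L\ell\}\le2e^{-3L}. \tag{4.10}$$

By gluing conditional distributions we can arrange that $W_1=S+\sqrt s\,g$ and $W_0=Z+\sqrt s\,g'$, with $Z\sim N(0,\Sigma)$ and $g,g'$ standard normal. Except with probability $4e^{-9L/2}$, both $|u\cdot g|$ and $|u\cdot g'|$ are at most $3\sqrt L$. Since $\sqrt{sL}=\sqrt{C_0}D^3L^2$ and $L\ge1$, (4.1) follows from (4.10). □

**Remark 4.1.** Both covariance factors in (3.5) are used in (4.7). The first cancels $\Sigma^{-1/2}$, and the second is absorbed by the noise $(1-\rho^2)\Sigma$. Neither step would work with $\sum_\alpha\mathbf E\xi_\alpha\xi_\alpha^\top$ in place of $\Sigma$, unless one assumed a reverse of (2.1).

## 5. Strong Approximation of the Empirical Process

Inequalities between vectors are understood coordinatewise. In this section $C$ depends on $r$ only.

**Assumption 5.1.** The random vectors $X_1,\dots,X_n\in\mathbb R^r$ are locally dependent of order $m$ and degree $D$, with $N$ groups. Their distributions are otherwise arbitrary.

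**Theorem 5.1.** *Let Assumption 5.1 be satisfied and let $L\ge\ell=\log(eN)$. The process $S_n$ in (1.1) can be coupled with a centered Gaussian process $Z_n$ having the same covariance function, in such a way that*

$$\mathbf P\Big\{\sup_{x\in\mathbb R^r}|S_n(x)-Z_n(x)|>CD^3m\,\ell^{\,r}L^2\Big\}\le e^{-L}. \tag{5.1}$$

*Proof.* We first standardize the marginals. Let $F_c$ be the average over $i$ of the c.d.f.'s of the $c$-th coordinates $X_{i,c}$. With independent uniform variables $\theta_{i,c}$, independent of the row, put

$$U_{i,c}=F_c(X_{i,c}-)+\theta_{i,c}\{F_c(X_{i,c})-F_c(X_{i,c}-)\}.$$

This preserves the dependency graph. The average law of the $U_{i,c}$ is uniform, and almost surely $X_{i,c}\le t$ is equivalent to $U_{i,c}\le F_c(t)$ for all $t$. It therefore suffices to treat the case

$$X_i\in(0,1)^r,\qquad\sum_i\mathbf P\{X_{i,c}\le t\}=nt,\quad0\le t\le1. \tag{5.2}$$

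Let $J=\lceil4\log_2(2N)\rceil$ and $h=2^{-J}$. Let $\mathcal D$ be the family of products of $r$ half-open dyadic subintervals of $(0,1]$, each of length at least $h$. Each point belongs to exactly $M=(J+1)^r$ members of $\mathcal D$. For $x$ in the grid $\{0,h,\dots,1\}^r$, the box $(0,x]$ is a disjoint union of at most $M$ members.

Let $\xi_\alpha\in\mathbb R^{\mathcal D}$ be the centered vector of counts of group $\alpha$ in these boxes, divided by $2m\sqrt M$. Then Assumption 3.1 holds. At each grid point,

$$S_n(x)=u_x\cdot\sum_\alpha\xi_\alpha,\qquad|u_x|\le2mM.$$

Apply Theorem 4.1 with $L+r\log(2^J+1)+1\le CL$ in place of $L$, and sum the probabilities over the grid. We obtain a Gaussian process $Z_n$ on the grid, with the right covariance, such that

$$\mathbf P\Big\{\max_{x\text{ in the grid}}|S_n(x)-Z_n(x)|>CD^3m\,\ell^{\,r}L^2\Big\}\le\tfrac12e^{-L}. \tag{5.3}$$

By (5.2) and Cauchy–Schwarz, $\mathbf{Var}\{S_n(x)-S_n(y)\}\le n^2|x-y|_1$. The Gaussian process on $[0,1]^r$ with the covariance of $S_n$ therefore has a continuous version. We extend $Z_n$ to this version by conditioning on its grid values. Since $n\le mN$, Dudley's entropy bound and Gaussian concentration ([7], Corollary 13.2 and Theorem 5.8) show that

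$$\sup_{|x-y|_\infty\le h}|Z_n(x)-Z_n(y)|\le Cn\sqrt h\,(\sqrt J+\sqrt L)\le Cm\sqrt L, \tag{5.4}$$

except with probability $\frac12e^{-L}$.

Finally, let $x^-\le x\le x^+$ be the extreme corners of a grid cell containing $x$. Monotonicity and (5.2) give

$$S_n(x^-)-rnh\le S_n(x)\le S_n(x^+)+rnh,$$

and $nh\le m$. Together with (5.3) and (5.4) this proves (5.1). □

**Remark 5.1.** Coordinates of the $X_i$ may be deterministic. For a field indexed by $i\in\mathbb Z^\nu$, the theorem can be applied to $(i,X_i)\in\mathbb R^{\nu+r}$. This approximates the sequential empirical process, uniformly in both arguments, with $r+\nu$ in place of $r$.

**Remark 5.2.** For real $(m-1)$-dependent rows, (5.1) gives (1.2). At the scale $\sqrt{nm}$ of [11] the error is of order $(m/n)^{1/2}\{\log(en/m)\}^3$, which tends to zero as soon as $m/n\to0$. The approximation remains informative for every norming of larger order than $m\ell^3$.

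The next result replaces the worst case variance in the fluctuation inequality of [11] by the exact one. It also bounds the fluctuations from below. For a countable family $\mathcal I$ of boxes $(a,b]$, let $S_n\{I\}$ and $Z_n\{I\}$ denote the increments over $I$, and put

$$v=\sup_{I\in\mathcal I}\mathbf{Var}\,S_n\{I\},\qquad\omega=\mathbf E\sup_{I\in\mathcal I}|Z_n\{I\}|.$$

Both numbers are determined by the covariance function of $S_n$.

**Corollary 5.1.** *Under Assumption 5.1, for every $L\ge\ell$,*

$$\mathbf P\Big\{\Big|\sup_{I\in\mathcal I}|S_n\{I\}|-\omega\Big|>\sqrt{2vL}+CD^3m\,\ell^{\,r}L^2\Big\}\le3e^{-L}. \tag{5.5}$$

*Proof.* The Gaussian supremum differs from $\omega$ by more than $\sqrt{2vL}$ with probability at most $2e^{-L}$ ([7], Theorem 5.8). The two suprema differ by at most $2^r\sup_x|S_n(x)-Z_n(x)|$. Apply (5.1). □

**Example 5.1.** Repeat each of $N$ independent uniform variables $m$ times, along intervals of $\mathbb Z$ or cubes of $\mathbb Z^\nu$. Then $S_n$ has jumps of size $m$, whereas $Z_n$ is a multiple of a Brownian bridge. Every coupling has error at least $m/2$. So the dependence on $m$ in (5.1) is optimal.

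**Example 5.2.** One might expect the degree to enter linearly too, as it does in (2.1) and in the usual cumulant bounds [14]. This is false, already for $r=1$.

Let $M\ge4$ be a square, $d=\sqrt M$, and let $\varepsilon_{l,i}$, $1\le l\le d$, $1\le i\le M$, be independent random signs. For each $(l,i,j)$ with $1\le j\le M$ take the two observations

$$\varepsilon_{l,i}\varepsilon_{l,j}\qquad\text{and}\qquad3l+\varepsilon_{l,i}.$$

This row has $m=1$, $D\le8M$ and $n=2M^{5/2}$. Put

$$T_l=M\sum_i\varepsilon_{l,i}\quad(1\le l\le d),\qquad T_0=\sum_{l=1}^d\Big(\frac{T_l^2}{M^2}-M\Big).$$

For $0\le l\le d$, the variable $T_l$ is the centered difference of the counts at $3l+1$ and $3l-1$. These variables are uncorrelated, with $\mathbf{Var}\,T_0=2dM(M-1)$ and $\mathbf{Var}\,T_l=M^3$ for $l\ge1$. In any coupling, the corresponding linear combinations $G_0,\dots,G_d$ of values of $Z_n$ are therefore independent.

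If $\sup_x|S_n(x)-Z_n(x)|\le\delta$, then $|T_l-G_l|\le4\delta$ for all $l$, and so

$$\Big|G_0-\sum_{l=1}^d\Big(\frac{G_l^2}{M^2}-M\Big)\Big|\le4\delta\Big(1+\sum_{l=1}^d\frac{|T_l|+|G_l|}{M^2}\Big).$$

The last sum has mean at most 2, so it exceeds 8 with probability at most $1/4$. By independence, the left side is at most $36\delta$ with probability at most $C\delta M^{-5/4}$. Hence, for an absolute $c>0$ and every coupling,

$$\mathbf P\Big\{\sup_x|S_n(x)-Z_n(x)|>cM^{5/4}\Big\}\ge\tfrac12.$$

Since $\ell=O(\log M)$, the factor $D^3$ in (5.1) cannot be replaced by $D^\tau$ with $\tau<5/4$.

**Remark 5.3.** We have not determined the best exponent of $D$ in $[5/4,3]$. The power of the logarithm is not claimed to be optimal either. For real i.i.d. observations, [18] gives the first power.

## 6. Application to Random Fields and Linear Processes

Let $\Lambda=\{1,\dots,n\}^\nu$, with $n\ge3$.

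6.1. PARTIAL SUMS. The central limit theorem in [11] assumes, for some $q>2$, that $(nm^{q-1})^{1/q}$ is negligible with respect to the standard deviation of the row sum. The same quantity controls a strong approximation, also for fields.

**Theorem 6.1.** *Let $(X_i)_{i\in\Lambda}$ be real, centered and locally dependent of order $m$ and degree $D$. Suppose that $B^q=m^{q-1}\sum_i\mathbf E|X_i|^q$ is finite for some $q>2$. For every $t\ge1$ there is a coupling with a centered Gaussian field $(G_i)$ having the same covariance such that*

$$\mathbf P\Big\{\max_{j\in\Lambda}\Big|\sum_{i\le j}(X_i-G_i)\Big|>CD^3\,tB\,(\log n)^{\nu+2}\Big\}\le t^{-q}+n^{-1},$$

*where $C$ depends on $\nu$ only.*

*Proof.* Let $\eta_\alpha$ be the sum of $|X_i|$ over group $\alpha$, so that $\sum_\alpha\mathbf E\eta_\alpha^q\le B^q$. For $i$ in group $\alpha$, let $X_i'$ be $X_i\mathbf 1\{\eta_\alpha\le tB\}$ minus its mean. Except with probability $t^{-q}$ no group is truncated. The partial sums of $X$ and $X'$ then differ by at most

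$$\sum_\alpha\mathbf E\eta_\alpha\mathbf 1\{\eta_\alpha>tB\}\le B.$$

The sum of $|X_i'|$ over a group is at most $2tB$. Repeat the derivation of (5.3) with the dyadic boxes of $\Lambda$, weights $X'_i$ in place of counts, and $L=C\log n$. This couples $X'$ with a Gaussian field $G'$ of the same covariance. The partial sums differ by at most $CD^3tB(\log n)^{\nu+2}$, except with probability $1/(2n)$.

Adjoin $G$ so that $(G,G')$ is centered Gaussian with the covariance of $(X,X')$. By (2.1), each partial sum of $G-G'$ has variance at most

$$D\sum_\alpha\mathbf E\eta_\alpha^2\mathbf 1\{\eta_\alpha>tB\}\le DB^2.$$

All these sums are therefore bounded in absolute value by $CB\sqrt{D\log n}$, except with probability $1/(2n)$. □

6.2. APPROXIMATION. We finally turn to fields of infinite range.

**Assumption 6.1.** The real variables $X_i$, $i\in\mathbb Z^\nu$, have a common continuous c.d.f. $F$. There are $c_1,c_2>0$ such that, for every $w\in\mathbb N$, some field $(X_i^{(w)})$ of range $w$ on the same space satisfies

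$$\sup_i\mathbf E|F(X_i)-F(X_i^{(w)})|\le c_1e^{-c_2w}.$$

**Theorem 6.2.** *Let Assumption 6.1 be satisfied and let $A>0$. The process*

$$S(j,x)=\sum_{i\in\Lambda,\ i\le j}\big(\mathbf 1\{X_i\le x\}-F(x)\big),\qquad j\in\Lambda,\quad x\in\mathbb R,$$

*can be coupled with a centered Gaussian process $Z$ having the same covariance so that*

$$\mathbf P\Big\{\sup_{j,x}|S(j,x)-Z(j,x)|>C(\log n)^{2\nu+3}\Big\}\le n^{-A}.$$

*Here $C$ depends only on $\nu$, $A$, $c_1$ and $c_2$.*

*Proof.* Applying $F$ to all variables, we may assume that the $X_i$ are uniform on $[0,1]$. By Markov's inequality, for all $i$ and $x$,

$$\mathbf P\big\{\mathbf 1\{X_i\le x\}\ne\mathbf 1\{X_i^{(w)}\le x\}\big\}\le\delta:=3\big(c_1e^{-c_2w}\big)^{1/2}.$$

Choose $w=\lceil C\log n\rceil$ so that $4n^{7\nu}\delta\le n^{-A}/3$. Let $S'$ be the centered sequential empirical process of $X^{(w)}$. Apply Theorem 5.1 and Remark 5.1 with $m=w^\nu$, $D=3^\nu$ and $L=C\log n$. This couples $S'$ with its Gaussian counterpart $Z'$, with error at most $C(\log n)^{2\nu+3}$ except with probability $n^{-A}/3$.

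Restrict $x$ to the multiples of $n^{-4\nu}$ in $[0,1]$, which leaves at most $2n^{5\nu}$ pairs $(j,x)$. On this grid adjoin $Z$ so that $(Z,Z')$ is centered Gaussian with the covariance of $(S,S')$. At each grid point both $S-S'$ and $Z-Z'$ have variance at most $n^{2\nu}\delta$. By Chebyshev's inequality, all these differences are at most 1 in absolute value, except with probability $n^{-A}/3$.

For each $j$ we have $\mathbf{Var}\{S(j,x)-S(j,y)\}\le n^{2\nu}|x-y|$. Extend $Z$ continuously in $x$, and apply the oscillation bound and the monotonicity argument from the proof of Theorem 5.1 for each $j$. The additional error is at most $C$, except with probability $n^{-A}/3$. □

6.3. LINEAR FIELDS. Let $X_i=\sum_{j\in\mathbb Z^\nu}a_j\varepsilon_{i-j}$, where the $\varepsilon_j$ are i.i.d. and integrable and the $a_j$ decay geometrically. Suppose that $F$ is Hölder continuous. Keeping only the terms with $|j|_\infty\le w/2$ gives a field of range $w$, with exponentially small $L^1$-error. Hence Assumption 6.1 holds and Theorem 6.2 applies. The filter need not be causal, the innovations may be discrete, and no mixing condition is imposed.
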